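\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\conf}{\mathbf{w}}
\newtheorem{pr}{Proposition}
\newtheorem{thm}[pr]{Theorem}
\newtheorem{lm}[pr]{Lemma}
\newtheorem{crl}[pr]{Corollary}
\newtheorem{df}[pr]{Definition}

\title{Optimal Adaptive Communication Bounds for\\Dynamic Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$ online learners that average their models in order to keep the divergence between them below a threshold $\Delta$. The known adaptive bound charges an order of $kx$ messages for a local update of length $x\sqrt\Delta$, so that communication is proportional to $k$ times the cumulative loss. We show that the optimal charge is of order $\min\{x,\kappa x^2\}$. Here $\kappa=1+k^{-1}\ln(T^2/\beta)$, where $T$ is the time horizon and $\beta$ is the tolerated probability that the threshold is ever exceeded. Thus the factor $k$ can be removed on every input sequence. If the learners sample from a common, arbitrarily drifting distribution, small losses moreover count only quadratically. On separable data the total communication is then finite, even if the cumulative loss is not. A lower bound for arbitrary protocols matches the charge up to an absolute constant.
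\end{abstract}

\section{Introduction}
We study a system of $k$ learners, each of which serves its own data stream and updates a local model in every round. Averaging all models in every round is expensive. \textbf{Dynamic averaging} \cite{kamp14} instead communicates only to keep the models close to each other. Kamp et al.\ \cite{kamp19} proved that its communication is at most of order $k$ times the cumulative loss, and asked whether synchronizing subsets of the learners leads to tighter bounds.

Their bound pays for a synchronization of all learners whenever one of them has moved. It also pays for the entire distance a model travels, although models trained on the same distribution tend to travel together. In this paper, we give a protocol that avoids both costs. A learner adds up the lengths of its large updates and the squared lengths of its small ones. When the sum reaches a threshold, it averages its model with a few others. The protocol needs no reference model and no knowledge of the horizon, the noise, or the drift. We then show that its communication bound is optimal.

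\section{Performance Bounds for Averaging Protocols}
There are $k\geq2$ learners with a common initial model $w_1\in\R^n$. In round $t$, learner $l$ holds a model $w_{t,l}$, observes an input $z_{t,l}$, suffers the loss $f(z_{t,l},w_{t,l})\geq0$, and applies an update rule $\varphi$. A \textbf{synchronization operator}, which may have internal state, then turns the updated models into the configuration $\conf_{t+1}=(w_{t+1,1},\dots,w_{t+1,k})$. Unless stated otherwise, the inputs of round $t$ are drawn independently from an unknown distribution $\cD_t$.

Nodes act on their own inputs, the messages they have received, and possibly shared random bits. A learner that neither sends nor receives in a round keeps the result of its local update. For a protocol $P$, let $L_P(T,k)=\sum_{t,l}f(z_{t,l},w_{t,l})$ be the \textbf{cumulative loss} of the first $T$ rounds. Let $C_P(T,k)$ be its \textbf{communication}, the number of point-to-point messages in these rounds. Our protocol uses a coordinator, and each message holds at most one model and one counter. Our lower bound allows messages of any size between any two nodes.

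Write $g(z,w)=w-\varphi(z,w)$. As in \cite{kamp19}, we assume $\|g(z,w)\|\leq Cf(z,w)$. The rule is \textbf{$f$-proportional convex} if, for some $\gamma>0$,
\[
\|g(z,w)\|\geq\gamma f(z,w)\qquad\text{and}\qquad g(z,w)=\tau_z\bigl(w-\pi_z(w)\bigr)\enspace,
\]
where $\pi_z$ is the projection onto a closed convex set $\Gamma_z$ and $0<\tau_z\leq\bar\tau\leq1$. Since $w\mapsto w-\pi_z(w)$ is firmly nonexpansive, such rules satisfy
\begin{equation}\label{eq:firm}
\langle g(z,w)-g(z,w'),w-w'\rangle\geq\|g(z,w)-g(z,w')\|^2/\bar\tau\enspace.
\end{equation}
Our main theorem only needs the rule to be \textbf{monotone}, meaning that the left side of \eqref{eq:firm} is nonnegative. The \textbf{divergence} of a configuration with average $\overline w$ is $\delta(\conf)=\frac1k\sum_l\|w_l-\overline w\|^2$.

\begin{df}
A synchronization operator is \textbf{$(\Delta,\beta)$-valid} for $\varphi$ if it never changes the average model and, for every sequence $\cD_1,\cD_2,\dots$, it ensures with probability at least $1-\beta$ that $\delta(\conf_t)\leq\Delta$ for all $t$ simultaneously.
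\end{df}

These two properties tie the loss of dynamic averaging to the loss $L_S$ of averaging in every round \cite{kamp14}. For completeness, we prove a variant of this fact.

\begin{pr}\label{pr:loss}
Let the rule be $f$-proportional convex. In every run in which the operator preserves the average and keeps the divergence at most $\Delta$, it holds that $\gamma L_P(T,k)\leq C L_S(T,k)+2\bar\tau kT\sqrt\Delta$.
\end{pr}
\begin{proof}
Let $s_t$ be the model obtained by averaging in every round, and $e_{t,l}=g(z_{t,l},w_{t,l})-g(z_{t,l},s_t)$. Then $\overline w_{t+1}-s_{t+1}=\overline w_t-s_t-\frac1k\sum_le_{t,l}$, and \eqref{eq:firm} gives
\[
k\|\overline w_{t+1}-s_{t+1}\|^2\leq k\|\overline w_t-s_t\|^2-\frac1{\bar\tau}\sum_l\|e_{t,l}\|^2+2\sum_l\langle e_{t,l},w_{t,l}-\overline w_t\rangle\enspace.
\]
Summing over $t$ and applying Cauchy--Schwarz yields $\sum\|e_{t,l}\|^2\leq4\bar\tau^2kT\Delta$, hence $\sum\|e_{t,l}\|\leq2\bar\tau kT\sqrt\Delta$. Finally, $\gamma f(z_{t,l},w_{t,l})\leq Cf(z_{t,l},s_t)+\|e_{t,l}\|$.
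\end{proof}

Since the loss guarantee depends on $\Delta$, we compare protocols at equal $\Delta$. The protocol analyzed in \cite{kamp19} uses geometric monitoring \cite{sharfman}: it averages all models once one of them is more than $\sqrt\Delta$ away from a common reference model. It is $(\Delta,0)$-valid, and the main theorem of \cite{kamp19} gives
\begin{equation}\label{eq:old}
C_P(T,k)\leq c_k\frac{C}{\sqrt\Delta}L_P(T,k)\enspace,\qquad c_k\in\Theta(k)\enspace.
\end{equation}
The protocol has been extended to kernel models, with the same bound on the number of synchronizations \cite{kamp16}, and to neural networks \cite{kamp18}. We know of no improvement of \eqref{eq:old}.

The closest precedent for a quadratic bound is the analysis of local stochastic gradient descent on smooth convex losses \cite{khaled,woodworth}. For a fixed distribution, step size $\eta$, and gradient variance $v$, the expected divergence after $b$ local steps is $\bigO(b\eta^2v)$. The resulting periodic schedule requires a bound on $v$, and its cost is linear in $T$ however small the loss is. Random inputs are also known to make distributed counting cheaper \cite{liu}. Other work designs the learning algorithm itself for a good worst-case trade-off between error and communication, e.g., \cite{dekel,wang,woodruff}. Here, as in \eqref{eq:old}, the update rule is given and communication is bounded by the losses that actually occur.

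\section{A Protocol with a Second-Order Communication Bound}
For $\kappa\geq1$ let
\[
\psi_\kappa(x)=\min\{x,\kappa x^2\}\enspace,\qquad\psi_\infty(x)=x\enspace.
\]
Fix $\Delta>0$ and $\beta\in[0,1)$, and set $\rho=\sqrt\Delta/74$. The operator $\sigma_{\Delta,\beta}$ works in \textbf{phases}. Phase $p=1,2,\dots$ uses $\kappa_p=1+\frac1k\ln(p^2/\beta)$, which is $\infty$ if $\beta=0$. At the start of a phase all models are equal, every learner $l$ has a counter $q_l=0$, and all learners are \textbf{fresh}. A round proceeds as follows.
\begin{enumerate}
\item Learner $l$ updates its model and adds the \textbf{charge} $\psi_{\kappa_p}(\|g(z_{t,l},w_{t,l})\|/\rho)$ to $q_l$. If $q_l\geq1$, it is a \textbf{violator} and reports its model and $n_l=\lfloor q_l\rfloor$ to the coordinator.
\item Let $N$ be the sum of all numbers reported in this phase, including the present round. If $N>k/4$, all models are averaged and the next round starts a new phase.
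\item Otherwise, the coordinator assigns to each violator $l$ a set of $n_l$ fresh non-violators, with disjoint sets for different violators. Each violator and its partners form a \textbf{group}. The members of a group average their models, reset their counters, and are no longer fresh.
\end{enumerate}
The group sizes of a phase sum to at most $2N\leq k/2$ whenever step 3 is reached. So this step is always feasible and leaves at least $k/2$ learners fresh. Paying for a full synchronization with $\Omega(k)$ units of local progress is an idea from distributed counting \cite{cormode}.

\begin{thm}\label{thm:main}
For every monotone update rule, $\sigma_{\Delta,\beta}$ is $(\Delta,\beta)$-valid. For $\beta=0$ it keeps the divergence at most $\Delta$ on every input sequence. For every $\beta$ and every input sequence,
\begin{equation}\label{eq:new}
C_P(T,k)\leq17\sum_{t=1}^T\sum_{l=1}^k\psi_{\kappa_p}\!\left(\frac{74\,\|g(z_{t,l},w_{t,l})\|}{\sqrt\Delta}\right)\enspace,
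\end{equation}
where the index $p$ of the phase containing round $T$ satisfies $p\leq\min\{T,\,1+296\,CL_P(T,k)/(k\sqrt\Delta)\}$. In particular,
\[
C_P(T,k)\in\bigO\left(\min\left\{\frac{C}{\sqrt\Delta}L_P(T,k),\ \kappa_p\frac{C^2}{\Delta}\sum_{t,l}f(z_{t,l},w_{t,l})^2\right\}\right)\enspace.
\]
\end{thm}

The first term is \eqref{eq:old} with $c_k$ replaced by an absolute constant. In the second term, $\kappa_p\leq4$ as long as $T$ and $1/\beta$ are at most $e^k$.

The difficulty is that the operator never measures a distance between models, and a model can travel arbitrarily far while its counter stays below one. We control distances by swapping the inputs of two learners. Rescale the models so that $\rho=1$, and fix a phase with parameter $\kappa$. The function $h(y)=\sqrt{1+\|y\|^2}$ is convex and $1$-Lipschitz, and its gradient $y/h(y)$ is $1$-Lipschitz. For a round, whose index we omit, and learners $l\neq m$, put
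\[
y=w_l-w_m\enspace,\qquad d=g(z_l,w_l)-g(z_m,w_m)\enspace,\qquad X_{l,m}=-\langle y,d\rangle/h(y)\enspace.
\]
Let $Y_{l,m}$ be $X_{l,m}$ clipped to $[-2/\kappa,2/\kappa]$. For $\kappa=\infty$ this means $Y_{l,m}=0$. Part (iii) below adapts an inequality of de la Pe\~na for symmetric increments \cite{pena}.

\begin{lm}\label{lm:pair}
Let $c$ be the larger of the charges of $l$ and $m$ in this round.
\begin{enumerate}
\item[(i)] $h(y-d)\leq h(y)+Y_{l,m}+4c$.
\item[(ii)] If $\kappa<\infty$, then $\kappa Y_{l,m}^2\leq4\min\{c,1\}$.
\item[(iii)] Let $\mathcal P$ be a set of disjoint ordered pairs of learners, and let $\lambda_{l,m}\geq0$ be determined by the earlier rounds. Conditioned on those rounds,
\[
\E\prod_{(l,m)\in\mathcal P}\exp\bigl(\lambda_{l,m}Y_{l,m}-\lambda_{l,m}^2Y_{l,m}^2/2\bigr)\leq1\enspace.
\]
\end{enumerate}
\end{lm}
\begin{proof}
Let $x$ be the larger of the two update lengths, so that $c=\psi_\kappa(x)$ and $\|d\|\leq2x$. If $x\leq1/\kappa$, nothing is clipped, and (i) follows from the smoothness of $h$ and $\|d\|^2/2\leq2c$. Otherwise $c=x$, and (i) follows from $h(y-d)\leq h(y)+2x$ and $Y_{l,m}\geq-2x$. For (ii), $|Y_{l,m}|\leq2\min\{x,1/\kappa\}$ gives $\kappa Y_{l,m}^2\leq4\min\{\kappa x^2,x,1/\kappa\}$.

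For (iii), let a prime denote the value after swapping $z_l$ and $z_m$. By monotonicity,
\[
X_{l,m}+X'_{l,m}=-\frac{\langle y,g(z_l,w_l)-g(z_l,w_m)\rangle+\langle y,g(z_m,w_l)-g(z_m,w_m)\rangle}{h(y)}\leq0\enspace.
\]
Clipping is odd and nondecreasing, so $Y_{l,m}+Y'_{l,m}\leq0$ as well. The function $\phi(a)=e^{a-a^2/2}$ satisfies $\phi(a)+\phi(a')\leq2$ whenever $a+a'\leq0$. This is clear if both arguments are nonpositive. If $a>0$, then $\phi(a')\leq\phi(-a)$ and $\phi(a)+\phi(-a)=2e^{-a^2/2}\cosh a\leq2$. The law of the inputs is invariant under swaps within any subset of the pairs. Averaging over all subsets, the expectation equals
\[
\E\prod_{(l,m)\in\mathcal P}\frac{\phi(\lambda_{l,m}Y_{l,m})+\phi(\lambda_{l,m}Y'_{l,m})}2\leq1\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Communication.} A group costs two messages for the violator and three for each partner, so at most $5n_l$ in total. The round that ends a phase costs at most $3k<12N$ messages. Hence a phase costs at most $17N$, and $N$ is at most the total charge of the phase. As $\kappa_p$ is nondecreasing in $p$, this proves \eqref{eq:new}. Each completed phase has total charge above $k/4$. Together with $\psi_\kappa(x)\leq x$, this gives the bound on $p$.

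\emph{Segments.} The operator clearly preserves the average. To bound the divergence, fix a phase with parameter $\kappa$, condition on everything before it, and let $\rho=1$. The resets of a learner's counter split its rounds into \textbf{segments}. A reset closes the current segment and opens a new, initially empty one. The phase has at most $k+k/2$ segments. For a segment $i$ of learner $l$ and a learner $m\neq l$, define
\[
S_{i,m}=\sum Y_{l,m}\enspace,\qquad V_{i,m}=\sum Y_{l,m}^2\enspace.
\]
Both sums run over those rounds of the segment, up to the present one, at whose start $m$ was fresh. Write $S^+=\max\{S,0\}$. We claim that, with probability at least $1-e^{-\kappa k}$, after every round that does not end the phase there is a fresh learner $m$ with
\begin{equation}\label{eq:witness}
\sum_i(S_{i,m}^+)^2\leq416k\enspace,
\end{equation}
where $i$ ranges over the segments of the other learners. For $\kappa=\infty$ this holds on every input sequence, because all $S_{i,m}$ vanish.

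\emph{Proof of the claim.} Let $\kappa<\infty$. We combine the method of mixtures \cite{robbins} with Hoeffding's averaging over disjoint pairs \cite{hoeffding}. Over all but the last of the rounds counted in $V_{i,m}$, the charges of $l$ sum to less than one, and so do those of $m$. Lemma~\ref{lm:pair}(ii) therefore gives $\kappa V_{i,m}\leq12$. For a standard normal $\zeta$ and $\lambda=\sqrt\kappa\,\zeta^+$, let
\[
M_{i,m}=\E_\lambda\exp\bigl(\lambda S_{i,m}-\lambda^2V_{i,m}/2\bigr)\enspace.
\]
Then $M_{i,m}\geq1/2$. If $s=\sqrt\kappa S_{i,m}\geq0$, then also
\[
M_{i,m}\geq\frac1{\sqrt{2\pi}}\int_0^\infty e^{\zeta s-13\zeta^2/2}\,d\zeta\geq\frac{e^{s^2/26}}{2\sqrt{13}}\enspace.
\]
In either case, $\ln M_{i,m}\geq\kappa(S_{i,m}^+)^2/26-2$.

Let $\mathcal P$ be a uniformly random set of $\lfloor k/2\rfloor$ disjoint ordered pairs, and put
\[
\mathcal M=\E_{\mathcal P}\prod_{(l,m)\in\mathcal P}\ \prod_{i\text{ segment of }l}M_{i,m}\enspace.
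\]
Name each segment by its learner and its ordinal number, and use an independent copy of $\lambda$ for each $(i,m)$. Segments not yet opened contribute a factor of one. The current segments and the fresh learners are known at the start of each round. So for fixed $\mathcal P$ and fixed copies of $\lambda$, the product of the exponentials is a supermartingale by Lemma~\ref{lm:pair}(iii), applied with $\lambda_{l,m}=0$ if $m$ is not fresh. Hence the mixture $\mathcal M$, stopped at the end of the phase, is a nonnegative supermartingale starting at one. By Ville's maximal inequality, $\ln\mathcal M\leq\kappa k$ throughout the phase with probability at least $1-e^{-\kappa k}$.

Each ordered pair belongs to $\mathcal P$ with the same probability $\alpha\in[\frac1{2k},\frac1k]$, and there are at most $3k^2/2$ pairs $(i,m)$. On the above event, Jensen's inequality yields
\[
\kappa k\geq\ln\mathcal M\geq\alpha\sum_{i,m}\ln M_{i,m}\geq\frac{\kappa}{52k}\sum_{i,m}(S_{i,m}^+)^2-3k\enspace.
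\]
Thus $\sum_{i,m}(S_{i,m}^+)^2\leq208k^2$. At least $k/2$ learners are fresh, so one of them satisfies \eqref{eq:witness}.

\emph{From the claim to the divergence.} Fix such a round and such a learner $m$, and follow the phase up to this round. The model of $m$ has never been averaged, and its charges sum to less than one. For $l\neq m$ let $H_l=h(w_l-w_m)$. Let $a_l$ be the value of $H_l$ right after the latest averaging of $l$, with $a_l=0$ while $l$ is fresh. Every segment starts with $H_l\leq a_l+1$. Summing Lemma~\ref{lm:pair}(i) over the current segment $i$ of $l$ shows that, after the local updates of a round,
\begin{equation}\label{eq:segment}
H_l\leq a_l+1+S_{i,m}+4(q_l+1)\leq a_l+S_{i,m}^++9+4\lfloor q_l\rfloor\enspace.
\end{equation}
Put $R_i=S_{i,m}^++13$. Consider a group of size $r=n_l+1\geq2$ with violator $l$, and let $G$ be the set of the $r$ segments it closes. Each partner $j$ has $a_j=\lfloor q_j\rfloor=0$. By \eqref{eq:segment} and the convexity of $h$, the common value $a$ after averaging satisfies $ra\leq a_l+\sum_{i\in G}R_i$. Therefore
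\[
ra^2\leq\frac2ra_l^2+\frac2r\Bigl(\sum_{i\in G}R_i\Bigr)^2\leq a_l^2+2\sum_{i\in G}R_i^2\enspace.
\]
By induction, $\sum_la_l^2\leq2\sum_{i\text{ closed}}R_i^2$. At the end of the round all counters are below one, so $H_l\leq a_l+R_i$ for the open segment $i$ of $l$. The average minimizes the sum of squared distances, hence
\[
k\,\delta(\conf)\leq\sum_{l\neq m}H_l^2\leq4\sum_iR_i^2\leq4\Bigl(\sqrt{416k}+13\sqrt{3k/2}\Bigr)^2\leq74^2k\enspace.
\]
In the original scale this is $\delta(\conf)\leq\Delta$. After a round that ends the phase, the divergence is zero. Summing over all phases, the failure probability is at most $\sum_pe^{-\kappa_pk}=\beta e^{-k}\sum_pp^{-2}\leq\beta$.
\end{proof}

The proof only uses that the inputs of each round are exchangeable given the past. So it also covers adversarial inputs that are assigned to the learners in random order.

Squared update lengths can be bounded in terms of a reference model, by the potential argument used for passive-aggressive updates \cite{crammer}. This turns \eqref{eq:new} into a bound that does not involve the protocol's own loss.

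\begin{crl}\label{crl:ref}
Let the rule be $f$-proportional convex and $\beta>0$. For any $u\in\R^n$ put
\[
\Lambda=2\bar\tau k\|w_1-u\|^2+4C^2\sum_{t,l}\frac{\bar\tau}{\tau_{z_{t,l}}}f(z_{t,l},u)^2\enspace.
\]
Then
\[
C_P(T,k)\in\bigO\left(\frac\Lambda\Delta\left(1+\frac1k\ln\frac{2+\Lambda/(k\Delta)}\beta\right)\right)\enspace.
\]
If $u$ has zero loss on all inputs, this bound is independent of $T$.
\end{crl}
\begin{proof}
Let $r$ and $r_u$ be the distances of $w$ and $u$ from $\Gamma_z$. The projection property gives $\langle w-\pi_z(w),w-u\rangle\geq r^2-rr_u$, and so
\[
\|\varphi(z,w)-u\|^2-\|w-u\|^2\leq-\tau_zr^2+2\tau_zrr_u\leq-\tau_zr^2/2+2\tau_zr_u^2\enspace.
\]
Averaging does not increase $\sum_l\|w_l-u\|^2$. Summing over all updates, and using $\|g(z,w)\|^2\leq\bar\tau\tau_zr^2$ and $\tau_zr_u\leq Cf(z,u)$, we obtain $\sum_{t,l}\|g(z_{t,l},w_{t,l})\|^2\leq\Lambda$. The total charge is thus at most $74^2\kappa_p\Lambda/\Delta$, and $p\leq1+B\kappa_p$ with $B=4\cdot74^2\Lambda/(k\Delta)$. Since $\kappa_p\leq(2+\ln(1/\beta))\sqrt p$, it follows that $\sqrt p\leq(1+B)(2+\ln(1/\beta))$. Inserting this into $\kappa_p$ and \eqref{eq:new} completes the proof.
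\end{proof}

No analysis of the protocol in \cite{kamp19} can give such a bound. In the plane, start from $w_1=(1,0)$ and let all learners project in round $t$ onto the line through the origin at angle $t/\sqrt T$, with the distance as loss. Then $u=0$ has zero loss. The models keep a norm of at least $\cos^T(1/\sqrt T)\geq1/2$ and turn by a total angle of $\sqrt T$. For $\Delta=1/4$, monitoring the distance to the last average therefore costs $\Omega(k\sqrt T)$ messages, whereas Corollary~\ref{crl:ref} gives $\bigO(k+\ln(1/\beta))$.

\section{A Matching Lower Bound}
By Theorem~\ref{thm:main}, an update of length $\Theta(x\sqrt\Delta)$ costs $\bigO(\psi_\kappa(x))$ messages, with $\kappa=1+\frac1k\ln(T^2/\beta)$. We now show that this is optimal at every scale $x$ up to $k$, where a single update already pays for a full synchronization.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\geq300$, $\Delta>0$, $\beta\in[0,1/4]$, $0<x\leq k$, $T\geq(171/x)^4$, and $\kappa=1+\frac1k\ln(T^2/\beta)$. There is an $f$-proportional convex rule on $\R$ with $\gamma=C=1$ and inputs in $\{-1,0,1\}$ such that, for every $(\Delta,\beta)$-valid operator, the following holds in the first $T$ rounds.
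\begin{enumerate}
\item[(i)] The input $0$ has no loss. As long as the divergence has not exceeded $\Delta$, every other input has a loss between $\frac12x\sqrt\Delta$ and $\frac32x\sqrt\Delta$.
\item[(ii)] For some sequence of distributions, $\E\,C_P(T,k)\geq c\,\psi_\kappa(x)\,\E\sum_{t,l}|z_{t,l}|>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Rescale so that $\Delta=1$, and let $w_1=0$, $D=\sqrt k+2xT$, and $\tau=\min\{x,1/T\}/(2D)$. Take $\tau_z=\tau$, $\Gamma_0=\R$, $\Gamma_{\pm1}=\{\pm x/\tau\}$, and $f=|g|$. Then $\varphi(z,w)=w+xz-\tau w|z|$. Call it a \textbf{failure} if the divergence exceeds one. Before a failure, induction shows that the average moves by at most $2x$ per round and that all models lie in $[-D,D]$. So every update equals $xz$ up to an error of $\min\{x,1/T\}/2$, which proves (i).

Split the rounds into $J=\lfloor T/b\rfloor$ blocks of a length $b\leq T$ chosen below, ignoring any remainder. Within a block, let $U_l=x\sum_tz_{t,l}$, with average $\overline U$. Call a learner \textbf{silent} if it neither sends nor receives in the block. Suppose there is no failure up to the end of the block. Then the vector $(w_l-\overline w)_l$ changes by at most $2\sqrt k$ in norm. As the operator preserves the average, the coordinate of a silent learner changes by $U_l-\overline U$ up to an error of one. Hence
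\begin{equation}\label{eq:silent}
\sum_{l\text{ silent}}(U_l-\overline U)^2\leq9k\enspace.
\end{equation}
The number of messages in a block is at least half the number of learners that are not silent. Put $K=\min\{\kappa/4,1/x\}$, so that $\psi_\kappa(x)\leq4Kx^2$.

\emph{Case 1: $x\geq48$.} Let $b=1$, and let each input be $1$ with probability $16/x$ and $0$ otherwise. By Chebyshev's inequality, the number of ones in a round lies in $[8k/x,24k/x]$ with probability at least $3/4$. Then $\overline U\geq8$, and at least $k/2$ learners have $U_l=0$. Unless there is a failure, \eqref{eq:silent} allows at most $9k/64$ of them to be silent. So a round has $\Omega(k)$ messages and $16k/x$ nonzero inputs in expectation, as required.

\emph{Case 2: $x<48$ and $K\leq1900$.} Let the inputs be uniform signs and $b=\lceil(171/x)^2\rceil$. The values of $U_l$ are $2x$ apart and each has probability at most $1/\sqrt b$. Hence $\Pr(|U_l|<9)\leq(9/x+1)/\sqrt b\leq1/3$. By symmetry and Chebyshev's inequality, with probability at least $1-72/k\geq3/4$ at least $k/4$ learners have $U_l\geq9$ and at least $k/4$ have $U_l\leq-9$. One of these two sets has distance at least $9$ from $\overline U$. Unless there is a failure, at most $k/9$ of its members are silent. So a block has $\Omega(k)$ messages in expectation, which is $\Omega(x^2)=\Omega(\psi_\kappa(x))$ per input.

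\emph{Case 3: $K>1900$.} Let $\mu=Kx/100\leq1/100$ and $b=\lceil18/(x\mu)\rceil\leq1900/(Kx^2)$. Note that $J\geq Tx^2/2\geq\sqrt T$. For each block choose an independent uniform sign, and draw its inputs from $\{-1,1\}$ with mean $+\mu$ or $-\mu$ accordingly. Write $\Pr_+$ and $\Pr_-$ for the two laws. Under either, $|\E U_l|\in[18,19]$ and $U_l$ has variance at most one.

Condition on the random bits of the operator and on the earlier blocks. Call the block \textbf{cheap} if there has been no failure so far and, under both laws, the expected number of learners that are not silent is at most $k/25$. We show that a cheap block contains a failure with probability at least $e^{-(0.84K+2)k}$.

Let $A_l$ be the set of input sequences for this block on which learner $l$ sends nothing, provided it receives nothing. Call $l$ \textbf{good} if $\Pr_-(A_l)\geq3/4$. A learner whose inputs lie outside $A_l$ is not silent, so at most $4k/25$ learners are not good. Let $B_l=A_l\cap\{-28\leq U_l\leq-9\}$. For good $l$, Chebyshev's inequality gives $\Pr_-(B_l)\geq3/4-1/81\geq1/2$. The likelihood ratio of $\Pr_+$ to $\Pr_-$ on the inputs of $l$ is $(\frac{1+\mu}{1-\mu})^{U_l/x}$, and $\ln\frac{1+\mu}{1-\mu}\leq3\mu$. Thus
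\[
\Pr\nolimits_+(B_l)\geq\tfrac12e^{-84\mu/x}=\tfrac12e^{-0.84K}\enspace.
\]
Call a learner \textbf{usable} if it is good, silent, and has $U_l\geq9$. Under $\Pr_+$, the expected number of other learners is at most $(5/25+1/81)k\leq k/4$. So with probability at least $1/2$, at least $k/2$ learners are usable. Consequently there is a fixed set $I$ of $\lfloor k/4\rfloor$ good learners such that, with probability at least $2^{-k-1}$, at least $k/2$ learners are usable and these include $I$.

In such an outcome, replace the inputs of each $l\in I$ by any sequence in $B_l$. By induction over the messages, the learners in $I$ remain silent and all messages are unchanged. Now there are $\lfloor k/4\rfloor$ silent learners with $U_l\leq-9$, and at least as many with $U_l\geq9$. Since $81\lfloor k/4\rfloor>9k$, inequality \eqref{eq:silent} is violated, so the block contains a failure. Under $\Pr_+$ the inputs of different learners are independent. Including the choice of the sign, the failure probability is therefore at least
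\[
\tfrac12\cdot2^{-k-1}\cdot\bigl(\tfrac12e^{-0.84K}\bigr)^k\geq e^{-(0.84K+2)k}\enspace.
\]

A failure in a cheap block is the first one, so these events are disjoint for different blocks. Moreover, $K\leq\kappa/4\leq1+\frac1k\ln(\sqrt T/\beta)$ implies $\beta\leq Je^{-(K-1)k}$. The expected number of cheap blocks is hence at most
\[
\beta e^{(0.84K+2)k}\leq Je^{-(0.16K-3)k}\leq J/2\enspace.
\]
In expectation, at most $J/4$ blocks start after a failure. This leaves at least $J/4$ blocks in expectation, in each of which the conditional expected number of learners that are not silent exceeds $k/50$. The expected communication is thus $\Omega(kJ)$, which is $\Omega(Kx^2)=\Omega(\psi_\kappa(x))$ per input. Some fixed sequence of signs attains this expectation.
\end{proof}

\section{Conclusion}
Partial synchronization removes the factor $k$ from the adaptive communication bound of dynamic averaging, which answers the question in \cite{kamp19}. With a small failure probability, small losses enter the bound quadratically under arbitrary drift. The resulting cost per update is optimal, including its logarithmic term, among operators that preserve the average and bound the divergence. We have not optimized the constants. It remains open whether a protocol can, without knowing the distributions, pay mainly for the disagreement between the updates of a round rather than for their lengths.

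\begin{small}
\begin{thebibliography}{99}
\bibitem{cormode} G.~Cormode, S.~Muthukrishnan, and K.~Yi. Algorithms for distributed functional monitoring. \emph{ACM Transactions on Algorithms}, 2011.
\bibitem{crammer} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. \emph{JMLR}, 2006.
\bibitem{dekel} O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 2012.
\bibitem{pena} V.~H. de~la Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Annals of Probability}, 1999.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{kamp18} M.~Kamp, L.~Adilova, J.~Sicking, F.~H\"uger, P.~Schlicht, T.~Wirtz, and S.~Wrobel. Efficient decentralized deep learning by dynamic model averaging. \emph{ECML PKDD}, 2018.
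\bibitem{kamp14} M.~Kamp, M.~Boley, D.~Keren, A.~Schuster, and I.~Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. \emph{ECML PKDD}, 2014.
\bibitem{kamp19} M.~Kamp, M.~Boley, M.~Mock, D.~Keren, A.~Schuster, and I.~Sharfman. Adaptive communication bounds for distributed online learning. arXiv:1911.12896, 2019.
\bibitem{kamp16} M.~Kamp, S.~Bothe, M.~Boley, and M.~Mock. Communication-efficient distributed online learning with kernels. \emph{ECML PKDD}, 2016.
\bibitem{khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. \emph{AISTATS}, 2020.
\bibitem{liu} Z.~Liu, B.~Radunovi\'c, and M.~Vojnovi\'c. Continuous distributed counting for non-monotonic streams. \emph{PODS}, 2012.
\bibitem{robbins} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 1970.
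\bibitem{sharfman} I.~Sharfman, A.~Schuster, and D.~Keren. A geometric approach to monitoring threshold functions over distributed data streams. \emph{ACM Transactions on Database Systems}, 2007.
\bibitem{wang} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. \emph{COLT}, 2017.
\bibitem{woodruff} D.~P. Woodruff and S.~Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.
\bibitem{woodworth} B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than minibatch SGD? \emph{ICML}, 2020.
\end{thebibliography}
\end{small}
\end{document}
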